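# Tractability via Rounding: A Short Proof that Training Quantized Neural Networks Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Sommer and Sorge (2026) proved that training a quantized ReLU network is fixed-parameter tractable in the input dimension, the treewidth of the architecture, and either the output dimension or the error bound. Their proof combines Steinitz' Lemma with a dynamic program over partially evaluated networks. We give a short, elementary proof of the full theorem that needs neither. A rounding argument shows that all sums formed at a neuron can be kept small. Training then reduces to two operations on tables: merging two of them and eliminating a neuron. The only nontrivial result we cite is an algorithm for computing tree decompositions.

## 1 Introduction

In a quantized neural network, every weight, bias and activation comes from a fixed set of $d$ integers. Training such a network is therefore a finite search problem, which Ganian et al. (2026) formalized as follows (see Section 2 for definitions).

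> **$d$-QNNT**
>
> **Input:** An architecture $G$ having $\alpha$ inputs and $\omega$ outputs, a data multiset $\mathcal D$, and an integer $\ell\ge 0$.
>
> **Output:** Quantized weights and biases under which $G$ gets at most $\ell$ points of $\mathcal D$ wrong, or "no" if there are none.

They showed that the problem is hard under severe restrictions, even for $d=2$. Their main algorithmic result (Theorems 5 and 6 of their paper) is that for each fixed $d$ it is fixed-parameter tractable (FPT) for both of the following parameters, where $\mathrm{tw}$ denotes treewidth:

1. $\alpha+\mathrm{tw}(G)+\omega$;
2. $\alpha+\mathrm{tw}(G)+\ell$.

**Contributions.** We give one simpler proof of both statements (Theorem 1) and derive their counterparts for width (Corollary 1). The proof covers every $d$ and every acyclic architecture. The algorithm is deterministic and constructs the network. For $\ell=0$ it runs in time $d^{(\mathrm{tw}(G)+1)\cdot d^{O(\alpha)}}\cdot|V(G)|$ after preprocessing the data, which is the form of the bound stated in the original paper.

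**Technical Overview.** We keep the two-step plan of Ganian et al.: first make a solution sparse, then search for it along a tree decomposition. Each step gets a simpler argument.

For the first step, the original proof splits the total received by a neuron into a bounded vector and many dummy unit vectors, reorders all vectors by Steinitz' Lemma, and finds three equal prefix sums. We use the fact that incoming arcs carry only boundedly many *different* vectors. Taking the same fraction of each kind, rounded down, gives that fraction of the total up to a bounded error. One application of the pigeonhole principle to these explicit sums finishes the step (Lemma 1). No rearrangement theorem or dummy vector is needed.[^1]

For the second step, the original algorithm records biases, weights inside a bag, sums already received, and sums promised by the rest of the graph. It recomputes activations in a partial network from these data and has a recurrence for each node type of a nice tree decomposition. We instead treat the activations as the unknowns. A weight then matters only to its own arc and a bias only to its own neuron, so neither enters the state, and no partial network is ever evaluated (Lemma 2).

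**Related Work.** The proof of Ganian et al. (2026) is the only earlier proof of the theorem that we know. Besides its plan, we take from it three ideas: collecting a neuron's values on all inputs in one vector, switching off the arcs between two matching partial sums, and guessing which data points to fit. Polynomial-time training of restricted shallow architectures goes back to Judd (1990).

Keeping partial sums near a line segment is central to the work of Eisenbrand & Weismantel (2020) on integer programming, and Eisenbrand et al. (2019) use repeated partial sums to bound minimal solutions. Both rely on Steinitz' Lemma. Following a segment by rounding its coordinates is folklore. Our algorithm is a form of variable elimination (Bertelè & Brioschi, 1972; Dechter, 1999). Storing a label together with an aggregate of the neighbors is standard for locally checkable problems; see Bonomo-Braberman & Gonzalez (2022).

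[^1]: The intermediate sparsity bound is weaker. With $p$ distinct input vectors we leave $d^{O(p^2)}$ nonzero weights per neuron, against $(dp)^{O(p)}$ in the original. For $p\le d^\alpha$ this changes only the constant hidden in $d^{O(\alpha)}$ above.

## 2 Preliminaries

Let $\mathbb Z_d=\{-\lfloor (d-1)/2\rfloor,\dots,\lfloor d/2\rfloor\}$. We assume $d\ge2$, since for $d=1$ no network makes an error. For an integer $z$, put $\mathrm{ReLU}_d(z)=\min\{\max\{z,0\},\lfloor d/2\rfloor\}$. This function *saturates*: for each $b\in\mathbb Z_d$, the map $z\mapsto \mathrm{ReLU}_d(z-b)$ is constant on $z\ge d$ and constant on $z\le -d$.

An *architecture* is a directed acyclic graph $G$ on $n$ vertices, called *neurons*. Its $\alpha$ sources are the *inputs* and its $\omega$ sinks are the *outputs*, each listed in a fixed order. A *network* over $G$ has a weight $w(uv)\in\mathbb Z_d$ on each arc and a bias $b(v)\in\mathbb Z_d$ at each non-input neuron. The data form a nonempty multiset $\mathcal D$ of pairs $(x,y)\in\mathbb Z_d^\alpha\times\mathbb Z_d^\omega$. Let $X$ be the set of vectors $x$ occurring in $\mathcal D$, and let $p=|X|\le d^\alpha$.

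The *profile* $a_v\in\mathbb Z_d^X$ of a neuron $v$ lists its activations on the vectors of $X$. Since $G$ is acyclic, the profiles are the unique vectors that satisfy, for all $x\in X$,

$$
a_v(x)=\begin{cases}x[i]&\text{if $v$ is the $i$-th input,}\\[2pt] \mathrm{ReLU}_d\Big(\sum_{uv\in E(G)}w(uv)\,a_u(x)-b(v)\Big)&\text{if $v$ is not an input.}\end{cases}\tag{1}
$$

We call the vector $w(uv)\,a_u$ the *contribution* of the arc $uv$. On $x$, the network *returns* the list of values $a_v(x)$ at its outputs. Its *error* is the number of pairs $(x,y)\in\mathcal D$, counted with multiplicity, for which it does not return $y$ on $x$. Throughout, $\|\cdot\|$ is the maximum norm.

**Treewidth.** A *tree decomposition* of $G$ is a tree whose nodes carry sets of neurons, called *bags*. The ends of each arc must share a bag, and the bags containing any one neuron must form a nonempty subtree. We write $k=\mathrm{tw}(G)+1$ for the least possible size of a largest bag. It is standard that $G$ has at most $kn$ arcs. A decomposition with bags of size at most $2k$ can be computed in time $2^{O(k)}n$ (Korhonen, 2021).

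**Parameterized Complexity.** A problem is FPT for a parameter $\kappa$ if each instance $I$ can be solved in time $f(\kappa)\,|I|^{O(1)}$ with $f$ computable.

## 3 Fixed-Parameter Tractability

We first bound the sums that a solution has to form (Lemma 1). We then find networks with prescribed outputs (Lemma 2), and finally allow errors. Put

$$C=d^{p+3},\qquad K=(4C+1)^p,\qquad R=CK=d^{O(p^2)}.$$

Every contribution lies in the set $Q=\{wa: w\in\mathbb Z_d,\ a\in\mathbb Z_d^X\}$. This set has at most $d^{p+1}$ elements, each of norm at most $d^2$, so

$$\sum_{c\in Q}\|c\|\le C.\tag{2}$$

**Lemma 1.** *For every network over $G$ there is one with the same profiles in which, for each neuron $v$, the contributions of any set of arcs entering $v$ add up to a vector of norm at most $R$.*

*Proof.* Among the networks with the given profiles, take one with the fewest nonzero weights. Fix a non-input neuron $v$. Let $n_c$ count the arcs of nonzero weight that enter $v$ with contribution $c$, and let $N=\max_{c\in Q} n_c$. By (2), it suffices to show $N<K$. Suppose that $N\ge K$, and define

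$$s=\sum_{c\in Q}n_c\,c,\qquad s_i=\sum_{c\in Q}\Big\lfloor \frac{i\,n_c}{N}\Big\rfloor c\quad(i=0,\dots,N).$$

Rounding changes each coefficient by less than $1$, so (2) gives

$$\Big\|s_i-\frac iN\,s\Big\|\le C.\tag{3}$$

Clip the entries of each $s_i$ to the interval $[-2C,2C]$. There are only $K<N+1$ possible results, so two indices $i<j$ give the same one. For each $c$, set to zero the weights of $\lfloor jn_c/N\rfloor-\lfloor in_c/N\rfloor$ of the $n_c$ arcs counted above. When $n_c=N$ this number is $j-i>0$, so at least one weight changes. The total entering $v$ becomes $s'=s_i+(s-s_j)$.

Consider $x\in X$. If $s_i(x)=s_j(x)$, then $s'(x)=s(x)$. Otherwise $s_i(x)$ and $s_j(x)$ are both at least $2C$ or both at most $-2C$. In the first case, (3) gives $\frac jN s(x)\ge s_j(x)-C>0$, and hence $s(x)\ge s_j(x)-C$. Therefore

$$s(x)\ge C\qquad\text{and}\qquad s'(x)=s_i(x)+\big(s(x)-s_j(x)\big)\ge 2C-C=C.$$

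In the second case, reversing signs gives $s(x),s'(x)\le -C$. Since $C\ge d$, saturation shows that $v$ keeps its activation on $x$ in both cases.

The old profiles thus still satisfy (1) with fewer nonzero weights, a contradiction. □

A *target* is a partial function $g$ from $X$ to $\mathbb Z_d^\omega$. A network *realizes* $g$ if it returns $g(x)$ on every $x$ in the domain of $g$. To realize a target, we write one small table for each neuron and each arc and then combine the tables. Lemma 1 lets us keep them small.

**Lemma 2.** *Given $G$, $X$ and a target $g$, one can find a network realizing $g$, or decide that none exists, in time $d^{O(p^3k)}\,n$.*

*Proof.* A *table* consists of a set of neurons, its *scope*, and a set of *rows*. A row gives each neuron in the scope a pair $(a,s)$, with *label* $a\in\mathbb Z_d^X$ and *summand* $s\in\mathbb Z^X$. We say that $s$ *fits* $a$ at $v$ if $v$ is an input, or if some $b\in\mathbb Z_d$ satisfies $a(x)=\mathrm{ReLU}_d(s(x)-b)$ for all $x\in X$.

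A *solution* of a collection of tables picks one row from each table so that, for each neuron $v$ occurring in a scope, all labels given to $v$ are equal and the total of the summands given to $v$ fits this label at $v$.

*The initial tables.*

- Each neuron $v$ has a table with scope $\{v\}$ and rows $v\mapsto(a,0)$. Here $a$ ranges over $\mathbb Z_d^X$, subject to two conditions. If $v$ is the $i$-th input, then $a(x)=x[i]$ for all $x$. If $v$ is the $i$-th output, then $a(x)=g(x)[i]$ wherever $g$ is defined.
- Each arc $uv$ has a table with scope $\{u,v\}$ and rows $\big(u\mapsto(a,0),\ v\mapsto(a',wa)\big)$ for all $a,a'\in\mathbb Z_d^X$ and $w\in\mathbb Z_d$.

The profiles and weights of a network realizing $g$ pick a solution. Conversely, a solution supplies a weight for each arc and a bias for each non-input neuron under which its labels satisfy (1). The labels are then the profiles, so this network realizes $g$.

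*Two operations.*

- **Merge.** Replace two tables by one on the union of their scopes. For each pair of rows, one from each table, that agree on the labels of common neurons, form the row that keeps the labels and adds the summands. A missing summand counts as $0$.
- **Eliminate** a neuron $v$ that lies in only one scope. In that table, keep the rows whose summand at $v$ fits their label at $v$. Then remove $v$ from the scope and from the rows.

Neither operation changes whether a solution exists. Picking a merged row amounts to picking two agreeing rows, with the same labels and totals. Elimination checks exactly the condition that a solution must meet at $v$.

*The algorithm.* Compute a rooted tree decomposition with bags of size at most $2k$. Place each initial table at a node whose bag contains its scope.[^2] Visit the nodes bottom-up, and at each node $t$ that holds a table do the following.

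1. Merge the tables at $t$, two at a time, into one. After each merge, discard all rows that have a summand of norm greater than $R$.
2. Eliminate the neurons of the scope that are not in the parent's bag, and move the table to the parent. At the root, eliminate the whole scope.

Every scope stays inside the bag of the node holding it. The eliminations are allowed: a neuron eliminated at $t$ appears only in bags of the subtree rooted at $t$, and all tables from that subtree have been merged into one. At the end, a single table with empty scope remains. We accept if it contains a row (necessarily the empty row), that is, if it has a solution.

*Correctness.* Discarding rows cannot create a solution. So if we accept, the initial tables have a solution. We recover it, and hence a network realizing $g$, by storing with each row pointers to the rows that first produced it.

Conversely, suppose that some network realizes $g$, and choose it as in Lemma 1. Follow the rows it picks through the operations. Each of their summands at a neuron $v$ is the sum of the contributions of a set of arcs entering $v$, and so has norm at most $R$. None of these rows is discarded, and we accept.

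*Running time.* After discarding, a table has at most $\big(d(2R+1)\big)^{2pk}=d^{O(p^3k)}$ rows. There are $O(kn)$ operations, and each takes time polynomial in this bound. □

[^2]: For a neuron, use the highest node whose bag contains it. For an arc, use the deeper of the two nodes chosen for its ends.

A network returns only one vector on each $x$. Both parameterizations therefore follow from a single enumeration of targets.

**Theorem 1.** *Let $r=\min\{d^\omega,\ell+1\}$. After polynomial-time preprocessing of the data, $d$-QNNT can be solved in time*

$$(r+1)^p\cdot d^{O(p^3k)}\cdot n,\qquad\text{where } p\le d^\alpha \text{ and } k=\mathrm{tw}(G)+1.$$

*In particular, it is FPT for $\alpha+\mathrm{tw}(G)+\omega$ and for $\alpha+\mathrm{tw}(G)+\ell$.*

*Proof.* Compute the sets $Y_x=\{y:(x,y)\in\mathcal D\}$ and the multiplicity of each data point. Every network has error at least $|Y_x|-1$, so we reject if $|Y_x|>\ell+1$ for some $x$. Otherwise $|Y_x|\le r$ for all $x$, and there are at most $(r+1)^p$ targets $g$ with $g(x)\in Y_x$ wherever $g$ is defined.

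The *cost* of such a target is the number of pairs $(x,y)\in\mathcal D$, with multiplicity, for which $g(x)$ is undefined or differs from $y$. Apply Lemma 2 to each of these targets that has cost at most $\ell$. Output a network if one is found, and reject otherwise.

A network realizing $g$ has error at most the cost of $g$, so any network we output is correct. Conversely, take a network of error at most $\ell$. Let $g(x)$ be the vector it returns on $x$ if that vector lies in $Y_x$, and leave $g(x)$ undefined otherwise. The network realizes $g$, and the cost of $g$ equals its error. Hence we do not reject. □

Finally, suppose that $G$ is *layered*: its neurons are partitioned into $V_0,\dots,V_q$, with inputs $V_0$ and outputs $V_q$, and each arc leads from one layer to the next. Its *width* is the largest of $|V_1|,\dots,|V_{q-1}|$, or $0$ if $q\le1$.

**Corollary 1.** *On layered architectures, $d$-QNNT is FPT for $\alpha+\mathrm{width}+\omega$ and for $\alpha+\mathrm{width}+\ell$.*

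*Proof.* If $q=0$, then $k=1$. Otherwise form a path of bags that starts with $V_0$ and continues with $V_{i-1}\cup V_i$ for $i=1,\dots,q-1$. For each output $v$, attach the bag $V_{q-1}\cup\{v\}$ to the last bag of the path. This is a tree decomposition, so $k\le2\max\{\alpha,\mathrm{width}\}$. Apply Theorem 1. □

## 4 Concluding Remarks

The proof rests on three features of the model: the domain is finite, zero is an allowed weight, and the activation function saturates. Theorem 1 therefore holds unchanged for any fixed activation function $\mathbb Z\to\mathbb Z_d$ that saturates in the sense of Section 2. It also allows arcs that skip layers, and it uses $\alpha$ only to bound the number $p$ of distinct input vectors. Treewidth is still needed to keep the scopes small, so the argument does not settle the question of Ganian et al. (2026) about the parameter $\alpha+\omega$ alone.
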